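# Domain Generalization via Within-Domain Inverse Regression: Learning the Central Subspace under Random Location and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can variation between domains make an intractable prediction problem tractable? Suppose that the output depends on an input in $\mathbb R^d$ through an unknown $k$-dimensional projection. Each domain has its own unknown sub-Gaussian shape, a Gaussian perturbation of its location, and a uniformly distributed scale. We prove that inverse regression, computed within domains and then averaged, spans a space containing the central subspace. No linearity, coverage or smoothness condition is needed. The resulting spectral algorithm uses two labeled and two unlabeled points per domain. When the conditional is stable, the output is bounded, and the regression function is Lipschitz or a function of $k$ halfspaces, $O(d)$ domains and polynomial time give any fixed accuracy on unseen domains, for fixed $k$. For smooth nondegenerate regression functions, $O(d/\varepsilon^2+\varepsilon^{-2k-3})$ domains recover the subspace itself to accuracy $\varepsilon$. Statistical query lower bounds show that no fixed polynomial in $d$ suffices if we remove the second label, the random location, or the random scale.

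## 1. Introduction

In domain generalization, a predictor is trained on several related distributions and evaluated on a new one. The standard example, due to Blanchard et al. (2011), is the gating of flow cytometry data. Each patient contributes a population of cells, and an expert marks those of a given type. The populations differ between patients, while the rule that defines the cell type is shared and involves only a few combinations of the measured attributes.

Muandet, Balduzzi and Schölkopf (2013) approached this problem through sufficient dimension reduction. Their algorithm, DICA, uses inverse regression on the pooled data to estimate the *central subspace*, the smallest projection of $X$ that retains all information about $Y$. It also penalizes directions along which the domains differ. They note that they have no proof that the inverse regression step lowers the risk.

There are three obstacles to such a proof. First, inverse regression relies on a *linearity condition*, which is guaranteed for elliptical inputs but can fail for clustered or skewed ones. Second, it needs a *coverage condition*, which amounts to assuming that no relevant direction is missed. Third, the problem is computationally hard: even for Gaussian inputs, statistical query algorithms may need an arbitrarily large power of $d$ (Damian et al., 2024).

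We show that modest variation between domains removes all three obstacles, provided that inverse regression is carried out before pooling.

### 1.1. Overview

We allow an arbitrary distribution over sub-Gaussian domain shapes with nondegenerate average covariance. Shapes may be discrete or multimodal, and may have dependent coordinates. Each shape is randomly rescaled and translated by an amount governed by a constant $\tau>0$, which can be arbitrarily small. The output depends on the input only through a common $k$-dimensional projection. In this model we prove the following.

- The span of the within-domain least squares directions contains the central subspace, for every measurable conditional distribution. A dimension-free inequality makes this stable (Theorems 1 and 2). The conditional may even change between domains, as long as it is drawn independently of the marginal.
- With a stable conditional, bounded outputs and an $L$-Lipschitz regression function, $d\,e^{O(k^2L^2/\varepsilon^2)}$ domains, plus a number independent of $d$, give root mean square error $\varepsilon$ on unseen domains (Theorem 3). For smooth nondegenerate regression functions the leading term becomes $O(d/\varepsilon^2)$ (Theorem 4).
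- With one label per domain, statistical query learners have complexity $d^{\Omega(L/\varepsilon)}$, even when every marginal is known exactly. Bounds at least as strong hold without random locations or without random scales. For such learners the exponential factor in Theorem 3 is also necessary (Theorem 5).

### 1.2. Related work

Methods that use domain labels often fail to improve on pooling in practice (Gulrajani and Lopez-Paz, 2021). Provable gains have been obtained for adversarial test domains in Gaussian models (Chen et al., 2021), and finding invariant predictors can itself be hard (Gu et al., 2025; Zhou et al., 2026). Our gain is computational, and it arises when training and test domains come from the same distribution.

The idea that random perturbations of the input law make learning easier comes from smoothed analysis (Kalai et al., 2009). The closest result is that of Cornacchia, Mikulincer and Mossel (2025). They show that one random shift makes Gaussian single-index models, and juntas under product measures, efficiently learnable. Their Gaussian argument also uses a complex analytic extension, and they leave algorithms for general multi-index models open. We use many domains and treat general multi-index models with general shapes. A different mechanism is needed, because shifts alone provably fail for non-Gaussian shapes (Theorem 5(c)).

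For Gaussian-smoothed sub-Gaussian inputs, which include our pooled distribution, Chandrasekaran et al. (2024) learn functions of $k$ halfspaces in time $d^{\mathrm{poly}(k/(\tau\varepsilon))}$. Diakonikolas et al. (2024) obtain a fixed polynomial in $d$ using membership queries and Gaussian inputs. Both results allow arbitrary labels, which ours do not. We obtain a fixed polynomial with neither queries nor Gaussian inputs. In the Boolean setting, Bshouty et al. (2005) showed that correlated pairs of examples can replace queries.

## 2. Within-Domain Inverse Regression

A **domain** is a joint distribution $P$ of $(X,Y)$ with $X\in\mathbb R^d$. Let $l(y,y')=\langle\varphi(y),\varphi(y')\rangle$ be a measurable output kernel, with a separable feature space $\mathcal F$ and $\|\varphi\|\le1$. A random vector $W$, or its law, is **$K$-sub-Gaussian** if $\mathbb E e^{\langle w,W\rangle}\le e^{K^2|w|^2/2}$ for all $w$. Such a vector is centered.

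**Definition 1.** Fix $K\ge1$, $\tau\in(0,1/2]$, and a matrix $U\in\mathbb R^{k\times d}$ with orthonormal rows. A random domain is generated as follows.

1. The **shape** $Q$ is a random $K$-sub-Gaussian law on $\mathbb R^d$ with $\mathbb E\,\mathrm{Cov}(Q)=I$.
2. The **scale** $a$ is uniform on $[1-\tau,1+\tau]$ and independent of $Q$.
3. The **location** is $b=b_0+\tau G$. Here $b_0$ is $K$-sub-Gaussian and may depend on $(Q,a)$, and $G\sim\mathcal N(0,I)$ is independent of $(Q,a,b_0)$.
4. The **conditional** $\pi$ is a random Markov kernel from $\mathbb R^k$ to the output space, independent of $(Q,a,b_0,G)$.

A point of this domain is drawn as
$$X=b+aZ,\qquad Z\sim Q,\qquad Y\sim\pi(\cdot\mid UX).$$
The **link** is $g(y)=\int\varphi\,d\pi(\cdot\mid y)$. The conditional is **stable** if $\pi$ is deterministic.

Domains are drawn independently, and $Q,a,b,\pi,U$ are unobserved. Unless stated otherwise, $c,C,\theta$ are positive constants depending only on $K$ and $\tau$. We write $\mathbb E_P$ for expectation within a domain, and $\|\cdot\|_2$ for the $L^2$ norm over a fresh domain and a fresh point from it.

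We call $U$ **minimal** if there is no $e\ne0$ such that, almost surely, $g(\cdot+te)=g$ almost everywhere for every $t\in\mathbb R$. The pooled law of $X$ has a positive density. Hence, for a stable conditional and a characteristic kernel $l$, minimality says that the rows of $U$ span the central subspace.

### 2.1. Objective

We seek a subspace $V$, of dimension independent of $d$, whose orthogonal projection $\Pi$ is nearly sufficient on unseen domains. That is, $g(UX)$ should be close to a function of $\Pi X$. When the conditional is stable, we also want a single predictor that needs no retraining.

### 2.2. The Inverse Regression Matrix

**Definition 2.** For a domain $P$, define $C_P:\mathbb R^d\to\mathcal F$ by
$$C_Pw=\mathbb E_P\big[\langle w,X-\mathbb E_PX\rangle\,\varphi(Y)\big].$$
The **within-domain inverse regression matrix** and the within-domain covariance are
$$M=\mathbb E[C_P^*C_P],\qquad S=\mathbb E\,\mathrm{Cov}_P(X)=\mathbb E[a^2]\,I.$$

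The link need not be differentiable, so we smooth it. Let $\rho$ be the probability density on $\mathbb R$ proportional to $(\sin(t/4)/(t/4))^4$, and put $R=12K$. For $\Omega\ge1$, define a probability density $\kappa_\Omega$ on $\mathbb R^k$ and a smoothed link by
$$\kappa_\Omega(y)\propto e^{-|y|^2/(2R^2)}\prod_{j=1}^k\rho(\Omega y_j),\qquad g_\Omega=g*\kappa_\Omega.$$
The smoothing error is $\alpha(\Omega)=\|g(UX)-g_\Omega(UX)\|_2$. It tends to zero as $\Omega\to\infty$, because $g$ is bounded and $UX$ has a bounded density.

The next theorem says that the link is nearly constant in every direction on which $M$ is small.

**Theorem 1.** *In the model of Definition 1, for all unit $w\in\mathbb R^d$, all $y\in\mathbb R^k$ and all $\Omega\ge1$,*
$$\big(\mathbb E\|Dg_\Omega(y)\,Uw\|^2\big)^{1/2}\le e^{Ck\Omega^2}\,e^{|y|^2/(4R^2)}\,(w^\top Mw)^\theta. \tag{1}$$
*If $U$ is minimal, then*
$$|Uw|\le C_g\,(w^\top Mw)^\theta, \tag{2}$$
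*where $C_g$ depends only on $K$, $\tau$ and the law of the link. In particular, the range of $M$ then contains the row space of $U$.*

To see the idea, suppose that $g$ is smooth and that we could observe a domain with a tiny scale $a$. Then
$$a^{-1}C_Pw=\mathbb E_Z\big[\langle w,Z\rangle\, g(Ub+aUZ)\big]=a\,Dg(Ub)\,U\,\mathrm{Cov}(Q)\,w+O(a^2).$$
Such a domain would reveal a gradient, whatever its shape. We only observe scales near $1$. However, averaging over the location makes the left side analytic in $a$, so smallness near $a=1$ propagates to $a=0$. This continuation takes place only in the proof. The algorithm never estimates a scale or a location.

### 2.3. Formulation of the Algorithm

**Algorithm 1 (within-domain inverse regression).**

*Input:* a threshold $\lambda$ and, from each of $N$ domains, two labeled points $(X_1^i,Y_1^i),(X_2^i,Y_2^i)$ and two unlabeled points $X_3^i,X_4^i$, independent given the domain.

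1. Let $\widehat M$ be the symmetric part of $\frac1N\sum_i l(Y_1^i,Y_2^i)(X_1^i-X_3^i)(X_2^i-X_4^i)^\top$.
2. Let $\widehat S=\frac1{2N}\sum_i(X_1^i-X_3^i)(X_1^i-X_3^i)^\top$.
3. Solve the generalized eigenvalue problem $\widehat M\beta=\gamma\widehat S\beta$.

*Output:* the span $V$ of the eigenvectors with $\gamma>\lambda$.

The matrices $\widehat M$ and $\widehat S$ are unbiased for $M$ and $S$. The algorithm is affine equivariant, so it need not know the coordinates in which $\mathbb E\,\mathrm{Cov}(Q)=I$.

**Theorem 2.** *In the model of Definition 1, let $\lambda,\delta\in(0,1)$ and $N\ge C(d+\log(1/\delta))/\lambda^2$. With probability at least $1-\delta$, we have $\dim V\le C/\lambda$ and*
$$\|g(UX)-g_\Omega(U\Pi X)\|_2\le\alpha(\Omega)+e^{Ck\Omega^2}\lambda^\theta\qquad\text{for all }\Omega\ge1. \tag{3}$$
*If $U$ is minimal, then on the same event $\|U(I-\Pi)\|_{\rm op}\le C_g\lambda^\theta$.*

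Thus, for any fixed law of the link and any fixed accuracy, $O(d)$ domains yield a nearly sufficient representation of bounded dimension.

### 2.4. Relations to Other Methods

Inverse regression is due to Li (1991), and Kim and Pavlovic (2011) developed the version with an output kernel that DICA uses. Averaging over subpopulations appears in partial sliced inverse regression (Chiaromonte et al., 2002) and in its least squares counterpart (Li et al., 2003). For $l(y,y')=yy'$, the pair $(M,S)$ is essentially that of the latter paper. Kong et al. (2020) use products of independent within-task estimates in linear meta-learning.

The classical theory assumes linearity and concludes that the estimated directions lie *inside* the central subspace. Theorem 1 proves the reverse inclusion, which is the one needed for prediction. Our $V$ may contain irrelevant directions, but their number is bounded independently of $d$. Other methods that avoid linearity (Xia et al., 2002; Fukumizu et al., 2004; Li and Dong, 2009) rely on high-dimensional smoothing or nonconvex optimization.

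### 2.5. Learning-Theoretic Bounds

In this subsection the conditional is stable, $Y\in[-1,1]$, and $l(y,y')=yy'$. Then $g(UX)=\mathbb E[Y\mid X]$, and $\|f(X)-g(UX)\|_2^2$ is the expected excess squared risk of $f$ on an unseen domain. As in Diakonikolas et al. (2024), we follow dimension reduction by polynomial regression.

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$ and $\Omega\ge1$ satisfy $\alpha(\Omega)\le\varepsilon$, and put $T=k\Omega^2+\log(1/\varepsilon)$. Algorithm 1 followed by truncated polynomial regression uses*
$$N\le d\,e^{CT}+e^{CT^2}$$
*domains and time polynomial in $N$. With probability at least $0.9$, it returns $f$ with $\|f(X)-g(UX)\|_2\le C\varepsilon$. One may take*

- *$T\le Ck^2L^2/\varepsilon^2$ if $g$ is $L$-Lipschitz, with $L\ge1$;*
- *$T\le Ck^3/\varepsilon^4$ if $g$ is any function of the indicators of $k$ halfspaces.*

The second case includes polygonal gates. For a smooth link, local refinement removes the irrelevant directions and makes the dependence on $\varepsilon$ polynomial.

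**Theorem 4.** *Suppose that $g\in C^2$, that $|\nabla g|\le L$ and $\|\nabla^2g\|_{\rm op}\le L$, and that*
$$\mathbb E[\nabla g(\xi)\nabla g(\xi)^\top]\succeq I/L\qquad\text{for }\xi\sim\mathcal N(0,I_k).$$
*There is an algorithm which, given $k,L,K,\tau$ and $\varepsilon\in(0,1/2)$, uses*
$$N\le C'\big(d/\varepsilon^2+\varepsilon^{-2k-3}\big),\qquad C'=C'(k,L,K,\tau),$$
*domains and time polynomial in $N$. With probability at least $0.9$, it returns a rank-$k$ orthogonal projection $\widehat\Pi$ with $\|\widehat\Pi-U^\top U\|_{\rm op}\le\varepsilon$ and a predictor $f$ with $\|f(X)-g(UX)\|_2\le\varepsilon$.*

Both theorems use at most two labeled and two unlabeled points per domain.

## 3. Lower Bounds

We use the statistical query model (Kearns, 1998), with a whole domain as the unit of observation. An observation is $(a,b,X_1,Y_1,\dots,X_n,Y_n)$. In our examples the shape is fixed and known, so $(a,b)$ reveals the entire marginal.

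A learner makes $q\ge1$ adaptive queries. Each query is a $[-1,1]$-valued function of an observation, and its expectation is returned to within a tolerance $t\le1$. The quantity $t^{-2}$ plays the role of the number of domains. The learner **succeeds** if, for every instance and every valid oracle, it returns $f$ with $\|f-g(UX)\|_2\le\varepsilon$ with probability at least $2/3$. We allow $f$ to depend on $(a,b)$ as well as on $X$.

**Theorem 5.** *Fix $n$ and $\tau$. Let $\varepsilon\le1/10$, let $L/\varepsilon$ be sufficiently large in terms of $n$, and let $d$ be sufficiently large. Consider problems with $Y\in\{\pm1\}$, a stable conditional, an $L$-Lipschitz link, $K=1$ and $b_0=0$. Every successful learner satisfies the following, with an absolute constant $c>0$.*

*(a) One label per domain. If $n=1$ and $k=2$, then $q/t^2\ge d^{cL/\varepsilon}$.*

*(b) No random location. If Definition 1 is changed so that $b\equiv0$, and $k=2$, then $q/t^2\ge d^{cL/\varepsilon}$.*

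*(c) No random scale. If Definition 1 is changed so that $a\equiv1$, and $k=1$, then $q/t^2\ge d^{cL^2/\varepsilon^2}$.*

*(d) The full model. If $k=1$ and $q\le d^r$ for a fixed $r\ge1$, then $t^{-2}\ge d\,e^{cL^2/\varepsilon^2}/(r\log d)$.*

Part (a) covers statistical query access to the pooled distribution, even when each point is augmented with its marginal as in Blanchard et al. (2011). In the hard instance, $Y$ is uncorrelated with every polynomial in $X$ of degree below $cL/\varepsilon$. The pooled inverse regression term of DICA therefore vanishes in the population for polynomial kernels of such degrees. By contrast, the entries of $M$ are expectations of functions of one observation with $n=2$.

Part (d) matches the leading term of Theorem 3 for $k=1$, up to the constant in the exponent and a logarithmic factor.

## 4. Conclusion and Discussion

Under random location and scale, within-domain inverse regression finds a representation containing the central subspace, whatever the sub-Gaussian shapes and whatever the link. Differences between marginals are often treated as a nuisance. Here they are what makes the relevant features computable, and two labels per domain suffice to exploit them.

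The results have limits. The output must depend on an exactly low-dimensional projection of the observed input. The scale must be shared by all coordinates, and the proof uses the unbounded support of the location. The constants are large, and we make no empirical claims. The lower bounds hold for statistical query learners rather than for all algorithms.

It would be interesting to know which other families of shifts have the same effect, and whether the argument extends to nonlinear sufficient features.

## References

- G. Blanchard, G. Lee, C. Scott (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*.
- N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio (2005). Learning DNF from random walks. *J. Comput. System Sci.* 71.
- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos (2024). Smoothed analysis for learning concepts with low intrinsic dimension. arXiv:2407.00966.
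- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski (2021). Iterative feature matching. arXiv:2106.09913.
- F. Chiaromonte, R. D. Cook, B. Li (2002). Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist.* 30.
- E. Cornacchia, D. Mikulincer, E. Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis (2024). Agnostically learning multi-index models with queries. *FOCS*; arXiv:2312.16616.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- K. Fukumizu, F. Bach, M. Jordan (2004). Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. *JMLR* 5.
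- Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- I. Gulrajani, D. Lopez-Paz (2021). In search of lost domain generalization. *ICLR*.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- M. Hristache, A. Juditsky, J. Polzehl, V. Spokoiny (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29.
- A. Kalai, A. Samorodnitsky, S.-H. Teng (2009). Learning and smoothed analysis. *FOCS*.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- M. Kim, V. Pavlovic (2011). Central subspace dimensionality reduction using covariance operators. *IEEE TPAMI* 33.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh (2020). Meta-learning for mixed linear regression. *ICML*.
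- B. Li, R. D. Cook, F. Chiaromonte (2003). Dimension reduction for the conditional mean in regressions with categorical predictors. *Ann. Statist.* 31.
- B. Li, Y. Dong (2009). Dimension reduction for nonelliptically distributed predictors. arXiv:0904.3842.
- K.-C. Li (1991). Sliced inverse regression for dimension reduction. *JASA* 86.
- K. Muandet, D. Balduzzi, B. Schölkopf (2013). Domain generalization via invariant feature representation. *ICML*; arXiv:1301.2115.
- T. Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Y. Xia, H. Tong, W. K. Li, L.-X. Zhu (2002). An adaptive estimation of dimension reduction space. *JRSS B* 64.
- Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## Appendix A. Proof of Theorem 1

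We write $\mathcal A$ for a quantity of the form $e^{Ck\Omega^2}$, where $C$ may change between occurrences.

**Sub-Gaussian projections.** If $W$ is $K'$-sub-Gaussian and $B$ has $k$ rows with $\|B\|_{\rm op}\le1$, then
$$\mathbb E\,e^{|BW|^2/(4K'^2)}=\mathbb E\,e^{\langle\xi,BW\rangle/(\sqrt2K')}\le\mathbb E\,e^{|\xi|^2/4}=2^{k/2}, \tag{4}$$
where $\xi\sim\mathcal N(0,I_k)$ is independent of $W$. This applies to $Z$ and $b_0$ with $K'=K$. It applies to the pooled $X$ with $K'=2K$: condition on the domain and use $K^2+\tau^2+\frac94K^2\le4K^2$.

**The smoothing kernel.** Each one-dimensional factor of $\kappa_\Omega$ has the form $c_\Omega\Omega\rho(\Omega t)e^{-t^2/(2R^2)}$, where
$$c_\Omega^{-1}\ge\int\rho(u)e^{-u^2/2}\,du>0.$$
Since $\rho$ is even and has a finite second moment, each factor has mean zero and variance at most $C/\Omega^2$.

The function $\rho$ is entire, with $|\rho(z)|\le Ce^{|\operatorname{Im}z|}$. Using $\Omega|s|\le\Omega^2R^2/2+s^2/(2R^2)$ in each coordinate gives
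$$|\kappa_\Omega(x+iy)|\le\mathcal A\exp\Big(\frac{|y|^2}{R^2}-\frac{|x|^2}{2R^2}\Big). \tag{5}$$
Since $\|g\|\le1$, the function $g_\Omega$ extends to an entire function on $\mathbb C^k$, with values in the complexification of $\mathcal F$, and
$$\|g_\Omega(\zeta)\|\le\mathcal A\,e^{|\operatorname{Im}\zeta|^2/R^2}. \tag{6}$$

**Lemma 6.** *There is $\theta_0=\theta_0(\tau)\in(0,1/2]$ with the following property. If $H$ is a Hilbert-valued holomorphic function on $\{|z|<4\}$ with $\|H\|\le1$, then*
$$\|H'(0)\|\le8\Big(\frac1{2\tau}\int_{1-\tau}^{1+\tau}\|H(a)\|\,da\Big)^{\theta_0}.$$

*Proof.* Let $J=[1-\tau,1+\tau]$ and $m=\max_J\|H\|$. Cauchy's estimate gives $\|H'\|\le1$ on $J$. Hence $\|H\|\ge m/2$ on a subinterval of length $\tau m$, and the average of $\|H\|$ over $J$ is at least $m^2/4$.

Let $\omega(z)$ be the harmonic measure of $J$ in $\{|z|<3\}\setminus J$. The two-constants theorem (Ransford, 1995, §4.3) states that a holomorphic function bounded by $1$ on the disc and by $m$ on $J$ is bounded by $m^{\omega(z)}$ at $z$. Apply it to $\langle H,e\rangle$ for every unit $e$.

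The minimum $\omega_0$ of $\omega$ on the circle $|z|=1/4$ is positive and depends only on $\tau$. Cauchy's estimate on that circle gives $\|H'(0)\|\le4m^{\omega_0}$. Take $\theta_0=\omega_0/2$. ∎

**Step 1: an analytic function of the scale.** Fix $w$ and $y$. Given $(Q,g)$, define
$$H(z)=\mathbb E_{Z\sim Q}\big[\langle w,Z\rangle\,g_\Omega(y+zUZ)\big].$$
For $|z|<4$, (6) bounds the integrand by $\mathcal A|\langle w,Z\rangle|e^{16|UZ|^2/R^2}$. Since $32/R^2\le1/(4K^2)$, Cauchy–Schwarz and (4) bound the expectation of this by $\mathcal A$. Thus $H$ is holomorphic on $\{|z|<4\}$, with $\|H\|\le\mathcal A$ and
$$H'(0)=Dg_\Omega(y)\,U\,\mathrm{Cov}(Q)\,w.$$

The variables $Q$, $a$ and $g$ are independent, and $\mathbb E\,\mathrm{Cov}(Q)=I$. Lemma 6 and Jensen's inequality therefore give
$$\|Dg_\Omega(y)Uw\|\le\mathbb E\big[\|H'(0)\|\,\big|\,g\big]\le\mathcal A\,\mathbb E\big[\|H(a)\|\,\big|\,g\big]^{\theta_0}. \tag{7}$$

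**Step 2: averaging over the location.** Given $(Q,a,b_0,g)$, put
$$h(\beta)=\mathbb E_{Z\sim Q}\big[\langle w,Z\rangle\,g(\beta+aUZ)\big],\qquad\beta\in\mathbb R^k.$$
Then $\|h\|\le K$ and $C_Pw=a\,h(Ub)$. By Fubini's theorem,
$$H(a)=\int h(\beta)\,\kappa_\Omega(y-\beta)\,d\beta.$$

Let $\nu=Ub_0$. The conditional law of $Ub$ is $\mathcal N(\nu,\tau^2I_k)$. Let $p$ be its density, and put $m=\int\|h\|^2p$. Since $a\ge1/2$,
$$\mathbb E\,m\le4\,w^\top Mw. \tag{8}$$

Set $\theta_1=\tau^2/(6R^2)$. From $|\beta-\nu|^2\le3(|\beta-y|^2+|y|^2+|\nu|^2)$ we get
$$p(\beta)^{-\theta_1}\le C^k\exp\Big(\frac{|\beta-y|^2+|y|^2+|\nu|^2}{4R^2}\Big).$$
Also $\|h\|\le K(\|h\|^2p)^{\theta_1}p^{-\theta_1}$. By (5) and then Hölder's inequality,
$$\begin{aligned}\|H(a)\|&\le\mathcal A\,e^{(|y|^2+|\nu|^2)/(4R^2)}\int(\|h\|^2p)^{\theta_1}e^{-|\beta-y|^2/(4R^2)}\,d\beta\\&\le\mathcal A\,e^{(|y|^2+|\nu|^2)/(4R^2)}\,m^{\theta_1}.\end{aligned}$$
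Take the expectation given $g$. Cauchy–Schwarz, (4) for $b_0$, and Jensen's inequality give
$$\mathbb E\big[\|H(a)\|\,\big|\,g\big]\le\mathcal A\,e^{|y|^2/(4R^2)}\,\mathbb E[m\mid g]^{\theta_1}.$$

Insert this in (7), and let $\theta=\theta_0\theta_1\le1/2$. Square, average over $g$, and use Jensen's inequality and (8). This proves (1).

**Step 3: minimality.** Let $g_1$ be $g_\Omega$ at $\Omega=1$, and put
$$\Gamma=\mathbb E[Dg_1(\xi)^*Dg_1(\xi)],$$
with $\xi\sim\mathcal N(0,I_k)$ independent of $g$. Integrating the square of (1) gives
$$(Uw)^\top\Gamma\,(Uw)\le C^k(w^\top Mw)^{2\theta}.$$
To obtain (2), it remains to show that $\Gamma$ is positive definite.

Suppose that $e^\top\Gamma e=0$. Then, almost surely, $g_1$ is invariant under translations along $e$, so that $\kappa_1*(g(\cdot+te)-g)=0$ for every $t$. The Fourier transform of each factor of $\kappa_1$ is the convolution of a nonnegative B-spline with a Gaussian, and so is strictly positive.

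By Wiener's Tauberian theorem, convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$. Applying this to each coordinate of $\mathcal F$ gives $g(\cdot+te)=g$ almost everywhere. Minimality forces $e=0$, which proves (2).

Finally, (2) gives $\ker M\subseteq\ker U$. This is the claim about the range of $M$. ∎

## Appendix B. Proof of Theorem 2

**Concentration.** For a unit vector $w$, each summand of $w^\top\widehat Mw$ or $w^\top\widehat Sw$ is a bounded factor times a product of two $3K$-sub-Gaussian variables. Its sub-exponential norm is therefore at most $C$. Bernstein's inequality and a $1/4$-net of the sphere of size $9^d$ (Vershynin, 2018, §§2.8 and 4.4) show that, with probability at least $1-\delta$,
$$\|\widehat M-M\|_{\rm op}\le\lambda/4,\qquad\|\widehat S-S\|_{\rm op}\le\lambda/4.$$
We work on this event. In particular, $\frac34I\preceq\widehat S\preceq2I$.

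**Dimension.** Let $(e_j)$ be an orthonormal basis of $\mathcal F$. Cauchy–Schwarz gives
$$|C_P^*e_j|^2\le a^2K^2\,\mathbb E_P\langle\varphi(Y),e_j\rangle^2,$$
so $\operatorname{tr}M\le9K^2/4$. Every unit $w\in V$ has $w^\top\widehat Mw\ge3\lambda/4$, and hence $w^\top Mw\ge\lambda/2$. Summing over an orthonormal basis of $V$ gives $\dim V\le C/\lambda$.

**Discarded directions.** Let $v\perp V$ be a unit vector, and put $w=\widehat S^{-1}v$. Then $|w|\le4/3$. Since $w$ is $\widehat S$-orthogonal to $V$, it lies in the span of the discarded eigenvectors. Hence $w^\top\widehat Mw\le\lambda\, w^\top\widehat Sw$, and so $w^\top Mw\le C\lambda$. Since $v=\mathbb E[a^2]\,w+(\widehat S-S)w$ and $\|M\|_{\rm op}\le C$, we obtain
$$v^\top Mv\le C\lambda. \tag{9}$$
Together with (2), this proves the last assertion of the theorem.

**Sufficiency.** Let $v_1,\dots,v_r$, with $r\le k$, be an orthonormal basis of the range of $(I-\Pi)U^\top$. Then $v_i\perp V$ and $U(I-\Pi)=\sum_iUv_iv_i^\top$. With $y_s=U(\Pi+s(I-\Pi))X$,
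$$g_\Omega(UX)-g_\Omega(U\Pi X)=\sum_{i=1}^r\int_0^1\langle v_i,X\rangle\,Dg_\Omega(y_s)\,Uv_i\,ds.$$
On a fresh domain, $g$ is independent of $X$. By (1) and (9), each integrand has squared $L^2$ norm at most
$$\mathcal A\lambda^{2\theta}\,\mathbb E\big[\langle v_i,X\rangle^2e^{|y_s|^2/(2R^2)}\big]\le\mathcal A\lambda^{2\theta},$$
where the last step uses Cauchy–Schwarz and (4). Minkowski's inequality and the definition of $\alpha(\Omega)$ give (3). ∎

## Appendix C. Proof of Theorem 3

Apply Theorem 2 with $\delta=0.05$ and $\lambda=e^{-CT}$. This uses $d\,e^{CT}$ domains and gives
$$\dim V\le e^{CT},\qquad\|g(UX)-g_\Omega(U\Pi X)\|_2\le2\varepsilon.$$

**Polynomial approximation.** Let $p_D(x)$ be the degree-$D$ Taylor polynomial at $0$ of $z\mapsto g_\Omega(zU\Pi x)$, evaluated at $z=1$. It is a polynomial of degree at most $D$ in $\Pi x$. By (6) and Cauchy's estimate on $|z|=2$,
$$|g_\Omega(U\Pi x)-p_D(x)|\le2^{-D}\mathcal A\,e^{4|U\Pi x|^2/R^2}.$$
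Since $8/R^2\le1/(16K^2)$, (4) bounds the $L^2$ norm of the right side by $2^{-D}\mathcal A$. This is at most $\varepsilon$ for $D=\lceil CT\rceil$. The space $\mathcal P$ of polynomials of degree at most $D$ on $V$ has dimension at most $(1+\dim V)^D\le e^{CT^2}$.

**Regression.** Take one labeled point from each of $N'$ further domains. These points are i.i.d. Let $f$ be their least squares fit in $\mathcal P$, truncated to $[-1,1]$. For labels in $[-1,1]$ and any input law, Theorem 11.3 of Györfi et al. (2002) gives
$$\mathbb E\,\|f(X)-g(UX)\|_2^2\le C\,\frac{(1+\log N')\dim\mathcal P}{N'}+8\inf_{p\in\mathcal P}\|p(X)-g(UX)\|_2^2.$$
With $N'=\lceil e^{CT^2}\rceil$, the right side is at most $C\varepsilon^2$. Markov's inequality gives the stated probability.

**The two examples.** Let $\xi\sim\kappa_\Omega$ be independent of $X$. By Jensen's inequality,
$$\alpha(\Omega)^2\le\mathbb E\,|g(UX)-g(UX-\xi)|^2.$$
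For an $L$-Lipschitz link this is at most $CL^2k/\Omega^2$, so we take $\Omega=CL\sqrt k/\varepsilon$.

For a halfspace with unit normal $u$, the variable $\langle u,UX\rangle$ has density at most $1/\tau$. Its indicator therefore differs at $UX$ and $UX-\xi$ with probability at most $\mathbb E|\langle u,\xi\rangle|/\tau\le C/\Omega$. A union bound gives $\alpha(\Omega)^2\le Ck/\Omega$, so we take $\Omega=Ck/\varepsilon^2$. ∎

## Appendix D. Proof of Theorem 4

In this appendix, constants may also depend on $k$ and $L$, and $\|\cdot\|$ on matrices is the Frobenius norm. Algorithm 1 supplies a starting point. We then alternate between fitting the link and updating the subspace, in the spirit of Hristache et al. (2001) and Xia et al. (2002). Every sample used after Algorithm 1 consists of one labeled point from each of a set of fresh domains.

**Lemma 7.** *For every matrix $A$ with $d$ columns, every measurable $h$, and every unit $v\in\ker A$,*
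$$\|g(UX)-h(AX)\|_2\ge c\,|Uv|.$$

*Proof.* Write $G=(G'+G'')/\sqrt2$ with independent standard Gaussian vectors, and let $s=\langle G'',v\rangle$. Then $X=X'+\tau sv/\sqrt2$, where $s$ is independent of $X'$ and $AX=AX'$.

Write $Uv=\sigma e$ with $|e|=1$ and $\sigma\in[0,1]$, and put $p=|\partial_eg(UX')|\le L$. On the interval $|s|\le p/(2L)$, the derivative of $g(UX)$ with respect to $s$ has constant sign and magnitude at least $c\sigma p$. Expressing the variance through two independent copies of $s$ gives
$$\mathrm{Var}(g(UX)\mid X')\ge c\,\sigma^2p^6.$$

The vector $UX'$ is the sum of $\tau UG'/\sqrt2$ and an independent vector with bounded second moment. Its density is therefore bounded below on each fixed ball. By nondegeneracy and $|\nabla g|\le L$, the standard Gaussian integral of $|\partial_eg|^2$ over a sufficiently large fixed ball is at least $1/(2L)$. Thus $\mathbb Ep^2\ge c$, and so $\mathbb Ep^6\ge c$. Since $h(AX)$ is a function of $X'$, the lemma follows. ∎

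**A list of starting points.** Let $\eta>0$ be a small constant, fixed below. Theorem 2 at constant accuracy, together with Lemma 7 for $A=\Pi$, gives $\|U(I-\Pi)\|\le\eta/4$ with probability $0.99$. This uses $C_\eta d$ domains, and $\dim V\le C_\eta$.

Take an $\eta/2$-net of the $k\times d$ matrices with orthonormal rows in $V$. It has bounded size, and it contains some $A_0$ with $\|A_0-U\|\le\eta$. For this $A_0$, define
$$U_*=(UA_0^\top)^{-1}U,\qquad g_*(y)=g(UA_0^\top y).$$
Then $g_*(U_*x)=g(Ux)$, $U_*A_0^\top=I$ and $\|U_*-A_0\|\le C\eta$. The first two derivatives of $g_*$ are bounded by $L$.

By discretizing a large ball, we can form a finite list of piecewise constant vector fields, bounded by $L$ and depending only on $k,L,K,\eta$, one of which satisfies
$$\|\psi(AX)-\nabla g_*(AX)\|_{L^4}\le\eta\qquad\text{whenever }\|A\|_{\rm op}\le2.$$
We run the iteration below from every pair $(A_0,\psi)$ in the two lists, and analyze it for the correct pair. The constants in this analysis do not depend on $\eta$.

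**One step.** Suppose that $AA_0^\top=I$ and that $\Delta=U_*-A$ satisfies $\|\Delta\|\le\eta_j\le C\eta$. Then $\Delta A_0^\top=0$. Let $\zeta=c_1\eta_j$ for a small constant $c_1$.

Partition $\mathbb R^k$ into the grid cubes of side $\zeta$ that meet the ball of radius $1/\zeta$, and one remaining cell. There are at most $C\zeta^{-2k}$ cells. Some cellwise constant function $\bar g$ satisfies $\|(g_*-\bar g)(AX)\|_2\le C\zeta$.

Let $h(AX)$ be the conditional mean of $Y$ given the cell of $AX$, and put $r=g(UX)-h(AX)$. Then $r$ is orthogonal to all cellwise constant functions of $AX$, and
$$c\|\Delta\|\le\|r\|_2\le C(\|\Delta\|+\zeta). \tag{10}$$
The upper bound follows by comparing $h$ with $\bar g$. For the lower bound, choose a unit $v_0\in\ker A_0$ with $|\Delta v_0|\ge\|\Delta\|/\sqrt k$, and set $v=v_0-A_0^\top Av_0$. Then $Av=0$, $1\le|v|\le3$ and $U_*v=\Delta v_0$. Hence $|Uv|\ge c\|\Delta\|$, and Lemma 7 applies.

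Taylor's formula for $g_*$ at $AX$ gives
$$\langle\psi(AX),\Delta X\rangle=r-(\bar g-h)(AX)+e,\qquad\|e\|_2\le C(\|\Delta\|^2+\eta\|\Delta\|+\zeta).$$
Define $\Xi=\mathbb E[r\,\psi(AX)X^\top](I-A_0^\top A_0)$. By the orthogonality of $r$ and (10), for small $\eta$,
$$\langle\Xi,\Delta\rangle\ge\tfrac12\|r\|_2^2-\tfrac12\|e\|_2^2\ge c\|\Delta\|^2-C\zeta^2,\qquad\|\Xi\|\le C(\|\Delta\|+\zeta). \tag{11}$$

Let $\hat h$ be the cellwise average of $n'$ labels, with value zero on empty cells. Its mean squared distance from $h$ is at most $C\zeta^{-2k}/n'$. With $n'=C\zeta^{-2k-3}$, we have $\|(\hat h-h)(AX)\|_2\le\zeta$ except with probability $\zeta$.

Let $\widehat\Xi$ be the average of
$$(Y-\hat h(AX))\,\psi(AX)X^\top(I-A_0^\top A_0)$$
over $C(d+\log(1/\zeta))/\zeta^2$ further points. Its bias is at most $C\zeta$. Every unit linear functional of a summand has bounded sub-Gaussian norm. A net of size $5^{kd}$ therefore gives $\|\widehat\Xi-\Xi\|\le C\zeta$, except with probability $\zeta$.

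Set $A^+=A+\mu\widehat\Xi$, so that $A^+A_0^\top=I$. By (11), if the constants $\mu$ and $c_1$ are small enough,
$$\|U_*-A^+\|^2\le(1-c\mu)\|\Delta\|^2+C\mu\zeta^2\le(1-c\mu/2)\,\eta_j^2=:\eta_{j+1}^2.$$

**Iteration and selection.** Start from $A=A_0$ with $\eta_0=C\eta$. Stop when $\eta_j\le\varepsilon$, and fit $\hat h$ once more. The values of $\zeta$ decrease geometrically. Hence the total failure probability is at most $C\eta\le0.01$ for small $\eta$, and the total sample size is at most $C(d/\varepsilon^2+\varepsilon^{-2k-3})$. By (10), the correct pair produces a predictor $\hat h(AX)$ with excess risk at most $C\varepsilon^2$.

Among the boundedly many candidates, choose the one with the smallest squared error on $C/\varepsilon^4$ fresh points. By Hoeffding's inequality, its excess risk is at most $C\varepsilon^2$ with probability $0.99$.

The chosen matrix $A$ has rank $k$, because $AA_0^\top=I$. Let $\widehat\Pi$ project onto its row space. Lemma 7 gives $\|U(I-\widehat\Pi)\|_{\rm op}\le C\varepsilon$. For subspaces of equal dimension, this quantity equals $\|\widehat\Pi-U^\top U\|_{\rm op}$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

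## Appendix E. Proof of Theorem 5

We use the pairwise correlation method of Feldman et al. (2017) in the following form.

**Lemma 8.** *Consider $J$ instances with a common law of $(a,b,X)$, whose regression functions are pairwise more than $2\varepsilon$ apart in $L^2$. Suppose that their observations have densities $\Lambda_i$ with respect to a law $P_0$, with $\mathbb E_0\Lambda_i^2\le\beta$ and $|\mathbb E_0\Lambda_i\Lambda_j-1|\le\gamma$ for $i\ne j$. Then a successful learner has $t^2<2\gamma$ or $q/t^2\ge J/(5\beta)$.*

*Proof.* Suppose that $t^2\ge2\gamma$. For a query $\phi$, let $B$ be the set of $i$ with $|\mathbb E_i\phi-\mathbb E_0\phi|>t$, and let $s_i$ be the sign of this difference. By Cauchy–Schwarz,
$$t|B|\le\mathbb E_0\Big[\phi\sum_{i\in B}s_i(\Lambda_i-1)\Big]\le\big(|B|\beta+|B|^2\gamma\big)^{1/2}.$$
Hence $|B|\le2\beta/t^2$.

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is valid. For each random seed, all but $2q\beta/t^2$ instances produce the same transcript. The resulting output is correct for at most one of them. Thus $2J/3\le1+2q\beta/t^2\le3q\beta/t^2$. ∎

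In (a)–(c), $P_0$ replaces the labels by independent uniform signs. A regression function $f$ then gives the density $\Lambda_f=\prod_{i\le n}(1+Y_if(X_i))$, and
$$\mathbb E_0\Lambda_f\Lambda_{f'}=\mathbb E\big(1+\mathbb E_P[ff']\big)^n. \tag{12}$$
In particular, we may take $\beta=2^n$.

We also use a standard packing fact. For $k\le2$ and $J\ge2$, there are $J$ matrices in $\mathbb R^{k\times d}$ with orthonormal rows such that, for every pair,
$$\|UU'^\top\|_{\rm op}\le C\sqrt{(\log J)/d}. \tag{13}$$
Independent uniformly random choices satisfy this with positive probability, by concentration on the sphere and a union bound.

**Parts (a) and (b).** Let $Q=\mathcal N(0,I)$ and $m=\lfloor L/(30\varepsilon)\rfloor$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and has $|\chi'|\le2$. The link
$$g(y)=10\varepsilon\,\chi(|y|)\cos(m\arg y),\qquad y\in\mathbb R^2,$$
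is $L$-Lipschitz.

Under every centered isotropic Gaussian law, $g$ is orthogonal to all polynomials of degree less than $m$. Its Hermite expansion therefore starts at degree $m$ or later. The degree-$j$ components of $g(UX)$ and $g(U'X)$ have correlation at most $\|UU'^\top\|_{\rm op}^j$ in absolute value. Thus, for $X\sim\mathcal N(0,\sigma^2I)$,
$$|\mathbb E\,g(UX)g(U'X)|\le\|UU'^\top\|_{\rm op}^m.$$
For $\sigma\ge1/2$, we also have $\mathbb E\,g(UX)^2\ge50e^{-2}\varepsilon^2$.

Take $J=d^m$ in (13). For large $d$, the pairwise overlaps are at most $d^{-1/4}$, and the regression functions are more than $2\varepsilon$ apart.

In (a), $n=1$, so (12) involves only the pooled law. Given $a$, this law is $\mathcal N(0,(a^2+\tau^2)I)$. In (b), each domain has marginal $\mathcal N(0,a^2I)$. In both cases we may take $\gamma=2^nd^{-m/4}$, and Lemma 8 gives $q/t^2\ge d^{m/5}$ for large $d$.

**Part (c).** Let $Q$ be uniform on $[-\sqrt3,\sqrt3]^d$. This law is $1$-sub-Gaussian and has identity covariance. Put $m=\lfloor(L/(20\varepsilon))^2\rfloor$. For each $B\subseteq\{1,\dots,d\}$ of size $m$, define
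$$f_B(x)=10\varepsilon\cos\Big(\frac\pi{\sqrt3}\sum_{j\in B}x_j\Big).$$
These are $L$-Lipschitz functions of one linear projection.

For every location $b$, the vector $(\pi/\sqrt3)X$ modulo $2\pi$ is uniform on the torus. The functions $f_B$ are therefore orthogonal within every domain, and their pairwise distance is $10\varepsilon$. Lemma 8 with $\gamma=0$ and $J=\binom dm$ gives $q/t^2\ge d^{m/2}$ for large $d$.

**Part (d).** Let $Q=\mathcal N(0,I)$ and $\omega=L/(10\varepsilon)$. For unit $u$, put $f_u(x)=10\varepsilon\cos(\omega\langle u,x\rangle)$. Let $\eta=e^{-\omega^2/8}$. We may assume that $n\eta\le1/10$.

Every domain has marginal $\mathcal N(b,a^2I)$ with $a\ge1/2$. For $|\langle u,v\rangle|\le1/2$, the Gaussian characteristic function gives
$$|\mathbb E_Pf_u|\le\eta,\qquad|\mathbb E_Pf_uf_v|\le100\varepsilon^2\eta\le\eta,\qquad\mathbb E_Pf_u^2\ge50\varepsilon^2(1-\eta).$$
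In particular, $f_u$ and $f_v$ are more than $2\varepsilon$ apart.

For $\mathbf y\in\{\pm1\}^n$, define
$$p(\mathbf y\mid a)=\mathbb E\Big[\prod_i(1+y_i\,\mathbb E_Pf_u)\,\Big|\,a\Big]\ge(1-\eta)^n.$$
By rotation invariance, this does not depend on $u$. Under $P_0$, draw the labels with probabilities $2^{-n}p(\mathbf y\mid a)$, independently of $(b,X_1,\dots,X_n)$ given $a$. Then
$$\Lambda_u=\frac{\prod_i(1+Y_if_u(X_i))}{p(\mathbf Y\mid a)}.$$
Summing over the labels as in (12) gives $\mathbb E_0\Lambda_u^2\le2^{n+1}$ and, for $|\langle u,v\rangle|\le1/2$,
$$\mathbb E_0\Lambda_u\Lambda_v\le\Big(\frac{1+\eta}{1-\eta}\Big)^n\le1+Cn\eta.$$

Given $(a,\mathbf Y)$, the density $\Lambda_u$ is an even function, with mean one, of the standard Gaussian vector $(\langle u,G\rangle,\langle u,Z_1\rangle,\dots,\langle u,Z_n\rangle)$. This function does not depend on $u$. Its Hermite expansion gives
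$$\mathbb E_0\Lambda_u\Lambda_v=1+\sum_{j\ge1}c_j\langle u,v\rangle^{2j},\qquad c_j\ge0.$$
Comparing with the value at $\langle u,v\rangle=1/2$, we obtain
$$0\le\mathbb E_0\Lambda_u\Lambda_v-1\le Cn\eta\,\langle u,v\rangle^2\qquad\text{for }|\langle u,v\rangle|\le1/2.$$

If $t^{-2}>d^2$, the claim holds for large $d$. Otherwise take $J=\lceil2^{n+4}q/t^2\rceil$ in (13). Then $\log J\le4r\log d$ for large $d$, and the overlaps are at most $1/2$. This choice of $J$ excludes the second alternative of Lemma 8. Hence
$$t^2<2\gamma\le\frac{Cn\eta\,r\log d}{d}.$$
For $L/\varepsilon$ large in terms of $n$, we have $Cn\eta\le e^{-cL^2/\varepsilon^2}$. This proves (d). ∎
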